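\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Price of a Large Batch: Sharp Limits for Adam and Coordinate-wise Optimizers in Learning Neural Networks}
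\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam can generalize with small batches on tasks where it fails with large ones. Existing proofs prescribe the optimizer and its hyperparameters, so they do not tell us whether tuning, or a better optimizer, would close the gap. We show that the gap can be unavoidable, and we determine its size. Consider one-pass training of a two-layer ReLU network with the correlation loss on a Gaussian single-index task, with dimension $d$, an $s$-sparse feature, and an even link of information exponent $k\ge4$. At batch size $B$, every coordinate-wise optimizer whose weights stay delocalized under pure noise needs $\tilde\Omega(d\min\{Bs,d\}^{k-2})$ samples to align a neuron with the feature. The optimizer may have unlimited memory and computation. The bound covers Adam and AdamW with any learning rate schedule. Standard Adam attains it for every $s$ and every $B$ between $\mathrm{polylog}(d)$ and $d$, and is therefore optimal in this class. For optimizers that combine the coordinates of a neuron arbitrarily, we prove a barrier of $\tilde\Omega(d\min\{B,d\}^{k-2})$ for a random feature. The lower bounds hold for exact gradients, without rounding or injected noise.
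\end{abstract}

\section{Introduction}

Adam \citep{kingma} and AdamW \citep{adamw} are the default optimizers in deep learning, and the batch size determines how far their training can be parallelized. Whether large batches harm generalization has long been disputed. \citet{keskar} observed a gap between small and large batches, while \citet{shallue} found that conflicting reports are largely explained by differences in tuning and compute budgets.

Recently, \citet{tang} proved such a gap for Adam. In the CNN model of \citet{zou}, with a sparse feature and binary labels, mini-batch Adam and AdamW reach vanishing test error, and their large-batch versions do no better than guessing. They stress that the batch size matters for Adam even as the learning rate vanishes. Their theorems compare two regimes of batch size under prescribed hyperparameters. This leaves a basic question open:
\begin{center}
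\emph{How much data does a large batch cost, and can tuning or a better optimizer recover it?}
\end{center}

We answer this question in the Gaussian single-index model, a standard benchmark for feature learning. We keep the sparse feature, the binary labels and the fixed second layer of \citet{tang}. We use fresh data at each step, so memorization plays no part in the gap. Up to logarithmic factors, the number of samples needed at batch size $B$ is
\begin{equation}\label{eq:law}
n_*=d\cdot\min\{Bs,d\}^{k-2},
\end{equation}
where $s$ is the sparsity of the feature and $k$ is the information exponent. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:coord} shows that no delocalized coordinate-wise optimizer learns the feature from substantially fewer than $n_*$ samples. Each weight may be an arbitrary function of its own gradient history. By Proposition~\ref{prop:deloc}, this covers Adam and AdamW with every learning rate schedule, decoupled weight decay, initialization scale and stability constant.
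\item Theorem~\ref{thm:neuron} shows that the dependence on $B$ persists when the weights of a neuron are an arbitrary function of its whole gradient history. For a uniformly random feature, this needs no further assumption on the optimizer.
\item Theorem~\ref{thm:adam} shows that Adam attains \eqref{eq:law} throughout the range $\mathrm{polylog}(d)\le B\le d$. For a $1$-sparse feature, Corollary~\ref{cor:critical} gives a critical batch size $(n/d)^{1/(k-2)}$ for a budget of $n$ samples. Below it, Adam learns a representation with vanishing test error. Above it, every optimizer in the class fails.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:outline} explains the arguments, and Section~\ref{sec:conclusion} discusses their scope. Complete proofs are in Appendices~\ref{app:prelim} and~\ref{app:proofs}.

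\paragraph{Notation.}
Limits are taken as $d\to\infty$, and $L=\log d$. We write $w[l]$ for a coordinate of $w$ and $\hat w=w/\|w\|_2$, with a fixed unit vector as the convention at $w=0$. The relations $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on the link function and the momentum parameters. The symbols $\tilde O,\tilde\Omega$ also hide powers of $L$. A quantity is \emph{negligible}, written $\negl$, if it is $d^{-\omega(1)}$ uniformly in the remaining indices. An event has \emph{overwhelming probability} if its complement has negligible probability.

\section{Related Work}\label{sec:related}

\paragraph{Batch size in adaptive methods.}
The closest work is \citet{tang}, where small batches help by slowing the memorization of noise. \citet{baek} and \citet{cattaneo} study how mini-batches change the implicit bias of Adam, and \citet{marek} study small-batch language model training empirically. \citet{ode} show that stochastic Adam follows a vector field different from the gradient. \citet{symmetry} prove, for a class of quadratic problems, that asymmetric noise moves its limit away from the minimizer. This sensitivity to asymmetry is what supplies the learning signal in our upper bound.

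\paragraph{Feature learning.}
\citet{benarous} introduced the information exponent and obtained the rate $d^{k-1}$ for online SGD on the sphere. \citet{barzilai} prove lower bounds for unconstrained SGD. \citet{arnaboldi} show that the sample complexity of one-pass SGD is unchanged over a wide range of batch sizes, in contrast with \eqref{eq:law}. Better rates follow from smoothing \citep{damian}, data reuse \citep{lee,kovacevic}, and non-correlational updates with large learning rates \citep{tsiolis}. \citet{chen} design an algorithm that learns sparse features from $\tilde O(s^k)$ samples in a range of sparsities. Our results concern the restricted access to data that an ordinary mini-batch gradient provides.

\paragraph{Lower bounds for classes of optimizers.}
\citet{abbe21} show that mini-batch training with general architectures can simulate arbitrary learning algorithms when batches are small relative to the gradient precision, and is limited to statistical queries when they are large. Comparing a training run with a run on random labels is an idea we take from \citet{abbe20}, who add noise to the gradients. \citet{amir} prove iteration lower bounds for full-batch methods in stochastic convex optimization. Here the gradients are exact, and the averaging within a batch is what hides the signal. To our knowledge, earlier work does not determine the sample complexity of feature learning as a function of batch size for a class of optimizers containing Adam.

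\section{Problem Setup}\label{sec:setup}

\paragraph{Data model.}
Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. For $z\sim\mathcal N(0,1)$, put $f_j=\E[f(z)\mathrm{He}_j(z)]$.

\begin{definition}
Fix an even integer $k\ge4$ and an even measurable function $f:\R\to[-1,1]$ with $f_j=0$ for $j<k$ and $f_k\ne0$. Given a unit vector $v\in\R^d$, an example consists of $x\sim\mathcal N(0,I_d)$ and $y\in\{\pm1\}$ with $\E[y\mid x]=f(\la v,x\ra)$. We call $v$ \emph{$s$-sparse} if it has $s$ nonzero entries, each equal to $\pm s^{-1/2}$. By \emph{random labels} we mean the model with $f$ replaced by $0$.
\end{definition}

\paragraph{Two-layer network.}
The network is $F(x)=\sum_{r=1}^{W}a_r[\la w_r,x\ra]_+$, with $W\le\poly(d)$. Half of the $a_r$ are fixed at $+1$ and half at $-1$. We use the correlation loss $1-yF(x)$, which equals the hinge loss while the margins are below $1$. Under this loss, the gradient of a neuron does not depend on the other neurons, so we usually drop the index $r$.

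\paragraph{Training algorithm.}
Training takes $T\le\poly(d)$ steps with $B$ fresh examples each, so the sample size is $n=BT$. The mini-batch gradient of a neuron at step $t$ is $-G_t/B$, where
\[
G_t=\sum_{i=1}^B a\,y_{t,i}\,\ind\{\la\hat w_{t-1},x_{t,i}\ra>0\}\,x_{t,i}.
\]
Fix constants $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. AdamW starts from independent $w_0\sim\mathcal N(0,\sigma_0^2I_d)$ and $M_0=V_0=0$, and applies entrywise
\begin{gather}
M_t=\beta_1M_{t-1}+G_t,\quad V_t=\beta_2V_{t-1}+G_t^2,\quad
\hat M_t=\frac{(1-\beta_1)M_t}{B(1-\beta_1^t)},\quad \hat V_t=\frac{(1-\beta_2)V_t}{B^2(1-\beta_2^t)},\notag\\
w_t=(1-\lambda\eta_t)w_{t-1}+\eta_t\hat M_t\big/\big(\hat V_t^{1/2}+\epsilon\big).\label{eq:adam}
\end{gather}
Adam is the case $\lambda=0$. Our lower bounds apply to two much larger classes.

\begin{definition}\label{def:classes}
An optimizer is \emph{neuron-wise} if $w_t$ is a measurable function of $G_1,\dots,G_t$ and a random seed. It is \emph{coordinate-wise} if
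\[
w_t[l]=A_t(\omega_l,G_1[l],\dots,G_t[l])
\]
for measurable maps $A_t$ and i.i.d.\ seeds $\omega_l$. Seeds include the initialization and are independent of $v$ and the data. The maps may depend on $d,B,T,s$ and $f$, but not on $v$.
\end{definition}

Under random labels, $G_t$ is distributed as $\mathcal N(0,N_tI_d)$ given the number $N_t$ of examples that activate the neuron. The next condition says that, on such noise, the weights of a neuron have comparable sizes. It excludes exhaustive search, in which the neuron is concentrated on one coordinate axis after another. Throughout, $1\le\kappa\le L^{O(1)}$.

\begin{definition}\label{def:deloc}
A coordinate-wise optimizer is \emph{$\kappa$-delocalized} if the following holds for all $0\le t\le T$ and all $N_1,\dots,N_t\in[B/4,B]$. When its inputs are independent $\mathcal N(0,N_i)$ variables, its scalar output $A_t$ has a symmetric law, and for some $S_t>0$,
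\[
\PP(|A_t|\ge S_t)\ge1/\kappa,\qquad \PP(|A_t|>\kappa S_t)=\negl.
\]
\end{definition}

This is a one-dimensional condition that does not involve the learning problem. SGD with momentum and Gaussian initialization satisfies it, because its output is Gaussian.

\section{Main Results}\label{sec:main}

We measure feature learning by the overlap $m=\la\hat w,v\ra$. We measure generalization by the test error of the best classifier that reads the pre-activation of a neuron:
\[
\err(w)=\inf_{\psi:\R\to\{\pm1\}}\PP\big(y\ne\psi(\la\hat w,x\ra)\big).
\]
The conditional mean of $y$ given $\la\hat w,x\ra=z$ is $g_m(z)=\sum_jf_jm^j\mathrm{He}_j(z)/j!$, so $\err(w)=\frac12-\frac12\E|g_m(z)|$. Since $|g_m|\le1$,
\begin{equation}\label{eq:err}
|m|^{2k}\lesssim \tfrac12-\err(w)\le |m|^k.
\end{equation}
As $|m|\to1$, $\err(w)$ tends to the Bayes error. Below, $C$ is a sufficiently large constant depending only on $k$ and on the exponent in $\kappa\le L^{O(1)}$.

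\subsection{Theoretical Results for General Optimizers}

\begin{theorem}[Coordinate-wise optimizers]\label{thm:coord}
Let $\|v\|_\infty\le s^{-1/2}$, $B\ge L^C$ and $n\le n_*/L^C$. Train the network with any $\kappa$-delocalized coordinate-wise optimizer. With overwhelming probability, for every neuron and every $t\le T$:
\begin{itemize}
\item The feature is not learned: $|\la\hat w_t,v\ra|\le2\kappa^{3/2}L^3/\sqrt d$.
\item The test error is trivial: $\err(w_t)\ge\frac12-\tilde O(d^{-k/2})$.
\end{itemize}
\end{theorem}

Refitting the second layer with moderate coefficients does not help. The predictor $\sum_rb_r[\la\hat w_r,x\ra]_+$ has correlation $\tilde O(\|b\|_1d^{-k/2})$ with the label. When this is $o(1)$, Jensen's inequality shows that its hinge or logistic risk is at least that of the zero predictor, up to $o(1)$.

\begin{proposition}\label{prop:deloc}
The algorithm \eqref{eq:adam} is $L^4$-delocalized for every $\sigma_0>0$, $\epsilon\ge0$, $\lambda\ge0$, and every deterministic schedule $\eta_t\ge0$ with $\lambda\eta_t<1$.
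\end{proposition}

The exceptional probability in Theorem~\ref{thm:coord} is negligible. Its conclusion therefore holds simultaneously for all runs in a hyperparameter grid of polynomial size.

The next theorem allows arbitrary interaction between the coordinates of a neuron. Examples include full-matrix preconditioning and clipping by the norm of the neuron's gradient.

\begin{theorem}[Neuron-wise optimizers]\label{thm:neuron}
Let $B\ge L^C$ and $n\le d\min\{B,d\}^{k-2}/L^C$. Train the network with any neuron-wise optimizer.
\begin{itemize}
\item[(a)] If $v$ is uniform on the sphere, then with overwhelming probability all overlaps stay at most $\max\{1/B,L/\sqrt d\}$ in absolute value.
\item[(b)] Let $v$ be fixed and $B\ge\sqrt d$. Suppose that under random labels, all overlaps with $v$ stay at most $\kappa/\sqrt d$ in absolute value with overwhelming probability. Then the same holds under the true labels.
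\end{itemize}
\end{theorem}

\subsection{Theoretical Results for Adam and AdamW}

For the second part of the next theorem, put $I(u)=\E[f(z)e^{-uz^2}]$. Call $f$ \emph{regular} if $I$ has no zero in $(0,\infty)$ and $\liminf_{u\to\infty}\sqrt u\,|I(u)|>0$. Lemma~\ref{lem:link} constructs a regular $\{\pm1\}$-valued link for every even $k\ge 4$.

\begin{theorem}[Adam attains the bound]\label{thm:adam}
Let $v$ be $s$-sparse, $L^C\le B\le d$, $n\ge n_*L^C$ and $W\to\infty$. Run \eqref{eq:adam} with any $\sigma_0>0$, constant learning rate $\eta=\sigma_0/(L^2\sqrt T)$, $0\le\epsilon\le B^{-1/2}$ and $0\le\lambda\le1/(2\eta T)$. With probability $1-o(1)$, some neuron has the following properties.
\begin{itemize}
\item[(a)] It weakly recovers the feature: $\la\hat w_t,v\ra\ge L^{-4k}$ for some $t\le T$.
\item[(b)] If $s=1$ and $f$ is regular, then $\la\hat w_T,v\ra=1-o(1)$, and $\err(w_T)$ is within $o(1)$ of the Bayes error.
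\end{itemize}
\end{theorem}

The weights in this run are at most $\sigma_0\poly(d)$. For polynomially small $\sigma_0$, the run therefore coincides with training on the hinge loss, with overwhelming probability.

Theorems~\ref{thm:coord} and~\ref{thm:adam} show that \eqref{eq:law} is, up to logarithms, both the sample complexity of weak recovery for optimally tuned Adam and the optimum over delocalized coordinate-wise optimizers. For $s=1$ and $\sqrt d\le B\le d$, Adam also matches Theorem~\ref{thm:neuron}(b).

\begin{corollary}[Critical batch size]\label{cor:critical}
For every even $k\ge4$ there is a task with noiseless labels and a $1$-sparse feature such that the following holds. Let $n\le d^{k-1}/L^C$, $B\ge L^C$, $W\to\infty$ and $B_c=(n/d)^{1/(k-2)}$.
\begin{itemize}
\item If $B\le B_c/L^C$, Adam achieves $\min_r\err(w_{r,T})=o(1)$ with probability $1-o(1)$.
\item If $B\ge B_cL^C$, every $\kappa$-delocalized coordinate-wise optimizer has $\min_r\err(w_{r,T})\ge\frac12-o(1)$ with overwhelming probability.
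\end{itemize}
\end{corollary}

\section{Proof Outline of the Main Results}\label{sec:outline}

\paragraph{The information in one batch.}
On a coordinate in the support of $v$, the law of $G_t[l]$ differs from a centered Gaussian by a relative amount of about
\begin{equation}\label{eq:signal}
\chi=\sqrt{B/s}\;|m|\,\big(|m|+(Bs)^{-1/2}\big)^{k-2}.
\end{equation}
The mean of the gradient supplies only the term $\sqrt{B/s}\,|m|^{k-1}$. The other terms come from higher odd cumulants, which averaging suppresses. At initialization $|m|\approx d^{-1/2}$, and the sum of $\chi^2$ over $T$ steps and $s$ coordinates is about $n/n_*$.

\paragraph{Lower bounds.}
The joint law of the gradients can be far from its law under random labels even when this sum is small. A total variation argument therefore cannot prove Theorem~\ref{thm:coord}. Instead, for each coordinate we predict its final weight as if all future gradients were noise. We show that these predictions have small quadratic variation under the true dynamics. Their drift is then controlled by the marginal laws alone, and their fluctuations need only a crude bound on the joint law of one batch. It follows that normalized sums of bounded coordinate-wise statistics behave as they do under noise, up to logarithmic errors (Lemma~\ref{lem:transfer}).

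\paragraph{Upper bound.}
A corrector in the style of the Poisson equation method \citep{bmp} separates Adam into a drift, a martingale and a small remainder. The drift is exactly a positive mixture of the quantities $\E\sgn(G_t[l]+\sigma\xi)$, with $\xi$ an independent standard Gaussian. Fourier inversion shows that it has the correct sign and size $\eta\min\{1,\chi\}$, up to logarithms. The overlap then grows exponentially.

\section{Conclusion and Limitation}\label{sec:conclusion}

In this model, the large-batch gap of Adam reflects information lost in averaging. Multiplying the batch size by $b$ multiplies the sample complexity by about $b^{k-2}$ until $Bs$ reaches $d$. No delocalized coordinate-wise optimizer avoids this cost, and Adam pays no more than it.

The results concern one-pass training, even links, bias-free ReLU neurons, the correlation loss and at least polylogarithmic batches. Test error refers to a classifier fitted on one neuron. For $s>1$ we prove weak recovery only. We verify delocalization for Adam with decoupled weight decay, but not with a coupled $\ell_2$ penalty. Optimizers that mix the gradients of different neurons, such as Shampoo and Muon, lie outside both lower bounds, and their dependence on batch size is a natural next question.

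\appendix

\section{Preliminaries}\label{app:prelim}

We study one neuron at a time. In all the theorems, $L^C\le B\le\poly(d)$. We write $\E_{t-1}$ for expectation given the history before step $t$, $\phi_d$ for the standard Gaussian density, and $c$ for small positive constants. For complex vectors, $\zeta\cdot x$ is the bilinear product.

\subsection{The Law of the Gradient}

\begin{lemma}\label{lem:law}
The trajectory of a neuron can be generated as follows. First draw independent $N_1,\dots,N_T\sim\mathrm{Bin}(B,1/2)$. Then, given the past and $w=w_{t-1}$, let $G_t$ be a sum of $N_t$ independent copies of a vector $h$ with density
\begin{equation}\label{eq:density}
\big(1+a f(\la v,x\ra)\sgn\la\hat w,x\ra\big)\phi_d(x).
\end{equation}
\end{lemma}

\begin{proof}
An example activates the neuron with probability $1/2$, whatever $w$ is. So each $N_t$ is independent of the past, and these numbers can be drawn in advance. An active input has density $2\phi_d(x)\ind\{\la\hat w,x\ra>0\}$. Its contribution $ayx$ equals $x$ with probability $(1+af(\la v,x\ra))/2$, and $-x$ otherwise. As $f$ is even, this gives \eqref{eq:density}.
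\end{proof}

From now on we condition on $(N_t)$ and assume that all $N_t\in[B/4,B]$, which holds with overwhelming probability. Let $\Pi$ be the orthogonal projection onto a plane containing $v$ and $\hat w$. By \eqref{eq:density}, $(I-\Pi)h$ is a standard Gaussian on the complement of this plane, independent of $\Pi h$. Also,
\[
\E e^{i\zeta\cdot h}=e^{-\zeta\cdot\zeta/2}+iD(\zeta),\qquad
D(\zeta)=a\,\E\big[f(\la v,x\ra)\sgn\la\hat w,x\ra\sin(\zeta\cdot x)\big].
\]
For $\zeta$ equal to $\theta$ times the $l$th basis vector, we write $D_l(\theta)$ for $D(\zeta)$. Put $a_*=-(-1)^{k/2}\sgn f_k$.

\begin{lemma}\label{lem:D}
Let $|m|\le1/4$ and $\zeta\in\mathbb C^d$ with $\|\zeta\|_2\le1$. Put $q=\zeta\cdot v$ and $r=\zeta\cdot\hat w$. Then $D=D^+-D^-$, where
\[
|D^+(\zeta)|\lesssim|q||m|(|m|+|q|)^{k-2},\qquad |D^-(\zeta)|\lesssim|r|(|m|+|q|)^k.
\]
There is a constant $c_0>0$ such that, if $a=a_*$ and $0<m,\theta\le c_0$, then with matching signs
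\[
D_l^+(\theta)\asymp\theta\,v[l]\,m\,(m+\theta|v[l]|)^{k-2},\qquad
D_l^-(\theta)\asymp\theta\,\hat w[l]\,(m+\theta|v[l]|)^{k}.
\]
\end{lemma}

\begin{proof}
Let $H(t)=-a\sum_{j\ge k}f_j(it)^j/j!$. This function is even, and its $j$th coefficient is at most $1/\sqrt{j!}$ in modulus. The Hermite generating function gives
\[
a\,\E[f(\la v,x\ra)\cos(u\cdot x)]=-e^{-u\cdot u/2}H(u\cdot v),\qquad u\in\mathbb C^d.
\]
Insert the boundedly convergent formula $\sgn z=\frac2\pi\int_0^\infty\sin(\omega z)\,d\omega/\omega$ into $D$, and write the product of sines as a difference of cosines. With $p=\omega m$, we obtain $D=D^+-D^-$ for
\begin{align*}
D^+&=\frac{e^{-\zeta\cdot\zeta/2}}\pi\int_0^\infty e^{-\omega^2/2}\cosh(\omega r)\,[H(p+q)-H(p-q)]\,\frac{d\omega}\omega,\\
D^-&=\frac{e^{-\zeta\cdot\zeta/2}}\pi\int_0^\infty e^{-\omega^2/2}\sinh(\omega r)\,[H(p+q)+H(p-q)]\,\frac{d\omega}\omega.
\end{align*}
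Put $u=|p|+|q|$. For even $j$ we have $|(p+q)^j-(p-q)^j|\le2j|pq|u^{j-2}$. Summing the series, the two brackets are $O(|pq|u^{k-2}e^{u^2})$ and $O(u^ke^{u^2})$. Moreover $u\le(1+\omega)(|m|+|q|)$, $u\le1+\omega/4$, $|\cosh(\omega r)|\le e^\omega$ and $|\sinh(\omega r)|\le\omega|r|e^\omega$. Integration gives the upper bounds.

If $a=a_*$, the coefficient of $t^k$ in $H$ is positive. For $p,q\ge0$,
\[
(p+q)^k-(p-q)^k\ge4pq\,u^{k-2},\qquad (p+q)^k+(p-q)^k\ge u^k.
\]
The first expression is odd in $q$ and the second is even. Hence the degree-$k$ term contributes the stated orders and signs. By the same series bounds, the higher terms contribute a relative error $O((m+|q|)^2)$, which is small for small $c_0$.
\end{proof}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:decay}
Suppose a law on $\R^p$, $p\le2$, has density at most four times a Gaussian density with covariance $I_p$. Its characteristic function satisfies $|\varphi(\theta)|\le e^{-c\min\{\|\theta\|^2,1\}}$. For $N\in[B/4,B]$, the integral of $|\varphi|^N$ over $\|\theta\|\ge L/\sqrt B$ is negligible.
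\end{lemma}

\begin{proof}
For the first claim, project onto $\theta$ to reduce to $p=1$. For any $\alpha$, the set where $\theta x-\alpha$ lies within $\delta\min\{|\theta|,1\}$ of $2\pi\mathbb Z$ has Gaussian measure $O(\delta)$. For a small constant $\delta$, it has probability at most $1/2$ under the given law. Thus $\E[1-\cos(\theta X-\alpha)]\gtrsim\min\{\theta^2,1\}$. Take $\alpha=\arg\varphi(\theta)$. The second claim follows since $\int|\varphi|^2\lesssim1$ by Plancherel's theorem.
\end{proof}

We say that a law $P$ is \emph{$\chi$-close} to $P^0$ if $|dP/dP^0-1|\le\chi$ on a set that has overwhelming probability under both laws.

\begin{lemma}\label{lem:local}
Let $X\in\R^p$, $p\le2$, have density at most $2\phi_p$, and write $\E e^{\zeta\cdot X}=e^{\zeta\cdot\zeta/2}(1+\Psi(\zeta))$. Let $N\in[B/4,B]$ and $1/\poly(d)\le\chi\le1$. Suppose $N|\Psi(\zeta)|\le\chi$ for all complex $\zeta$ with $\|\zeta\|\le2L/\sqrt N$. Then the sum of $N$ independent copies of $X$ is $O(\chi)$-close to $\mathcal N(0,NI_p)$.
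\end{lemma}

\begin{proof}
By Chernoff's bound, the ball $\|g\|\le L\sqrt N$ has overwhelming probability under both laws. Fix $g$ in this ball, and tilt the law of $X$ exponentially by $b=g/N$. Fourier inversion for the tilted sum shows that the density ratio at $g$ equals
\[
\Big(\frac N{2\pi}\Big)^{p/2}\int_{\R^p}e^{-N\|\theta\|^2/2}\big(1+\Psi(b+i\theta)\big)^N\,d\theta.
\]
On $\|\theta\|\le L/\sqrt N$, the last factor is $1+O(\chi)$. Elsewhere, the integrand has modulus $(1+\Psi(b))^N|\varphi_b(\theta)|^N$, where $\varphi_b$ is the characteristic function of the tilted law. We have $(1+\Psi(b))^N\le e$, and the tilted density is at most $4\phi_p(\cdot-b)$. This part of the integral is negligible by Lemma~\ref{lem:decay}.
\end{proof}

For a projection of $h$ we have $|\Psi(\zeta)|\lesssim|D(-i\zeta)|$ when $\|\zeta\|\le1$. Apply Lemmas~\ref{lem:D} and~\ref{lem:local} to $\Pi h$. If $|m|\le\bar m\le1/4$, the conditional law of $G_t$ is $\chi$-close to $\mathcal N(0,N_tI_d)$ with
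\begin{equation}\label{eq:joint}
\chi=L^{k+2}\sqrt B\,(\bar m+B^{-1})\,(\bar m+B^{-1/2})^{k-2},
\end{equation}
provided $\chi\le1$. Now apply them to $h[l]$. If also $\|\hat w\|_\infty\le\bar m$ and $\|v\|_\infty\le s^{-1/2}$, the conditional law of $G_t[l]$ is $\chi_l$-close to $\mathcal N(0,N_t)$ with
\begin{equation}\label{eq:marginal}
\chi_l=L^{k+2}\sqrt B\,\bar m\,(|v[l]|+\bar m^2)\,\big(\bar m+(Bs)^{-1/2}\big)^{k-2},
\end{equation}
provided $\chi_l\le1$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of the Lower Bounds}

Let $\PP^0$ and $\E^0$ refer to the process with the same seeds and independent gradients $G_t\sim\mathcal N(0,N_tI_d)$. By Lemma~\ref{lem:law}, this is the process under random labels.

\begin{lemma}\label{lem:change}
Suppose every conditional law of $G_t$ given the past is $\chi$-close to its law under $\PP^0$. Then every event $E$ determined by the seeds and gradients satisfies
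\[
\PP(E)\le2e^{T\chi^2/2}\sqrt{\PP^0(E)}+\negl.
\]
If $E$ depends only on $\omega_l,G_1[l],\dots,G_T[l]$, closeness is needed only for $G_t[l]$.
\end{lemma}

\begin{proof}
Let $Y_t$ be the $\PP^0$-conditional probability of $E$ given the history up to $t$, evaluated on the actual history. Let $R_t$ be the conditional density ratio and $\Gamma_t$ the set in the definition of closeness. Writing $R_t^2=(R_t-1)^2+2R_t-1$ gives $\E^0_{t-1}[R_t^2\ind_{\Gamma_t}]\le1+\chi^2+\negl$. By Cauchy--Schwarz,
\[
\E_{t-1}\big[\sqrt{Y_t}\,\ind_{\Gamma_t}\big]\le\sqrt{Y_{t-1}}\,(1+\chi^2+\negl)^{1/2}.
\]
Iterate, using $Y_T=\ind_E$ and $\E\sqrt{Y_0}\le\sqrt{\PP^0(E)}$. The probability of leaving some $\Gamma_t$ is negligible. In the coordinate case, $Y_t$ depends on $G_t$ only through $G_t[l]$, and the same proof applies.
\end{proof}

\begin{lemma}[Transfer from noise to data]\label{lem:transfer}
Suppose every conditional law of $G_t$ is $1$-close to $\mathcal N(0,N_tI_d)$. Suppose also that every conditional law of $G_t[l]$ is $\chi_l$-close to $\mathcal N(0,N_t)$, where $T\sum_l\chi_l^2\le1$. Let $\psi_l\in[-1,1]$ be functions of $(\omega_l,G_1[l],\dots,G_T[l])$, and let $u$ be a fixed unit vector. With overwhelming probability,
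\[
\Big|\sum_lu[l]\,(\psi_l-\E^0\psi_l)\Big|\le L^3.
\]
\end{lemma}

\begin{proof}
For a bounded function $\Phi$ of $G_t[l]$ and a bounded function $\Xi\ge0$ of $G_t$, closeness gives
\begin{align}
|\E_{t-1}\Phi-\E^0\Phi|&\le\chi_l\sqrt{\Var^0\Phi}+\negl\cdot\|\Phi\|_\infty,\label{eq:c1}\\
\E_{t-1}\Xi&\le2\,\E^0\Xi+\negl\cdot\|\Xi\|_\infty.\label{eq:c2}
\end{align}
These functions may depend on the past, and $\E^0$ here integrates only over the new gradient.

Let $Y_{t,l}=\E^0[\psi_l\mid\omega_l,G_1[l],\dots,G_t[l]]$, evaluated on the actual history. Then $Y_{t,l}-Y_{t-1,l}=\Phi_{t,l}(G_t[l])$ for a predictable function with $|\Phi_{t,l}|\le2$ and $\E^0\Phi_{t,l}=0$. Put $\sigma_{t,l}^2=\E^0\Phi_{t,l}^2$.

\emph{Quadratic variation.} Apply \eqref{eq:c1} to $\Phi_{t,l}$ and to $\Phi_{t,l}^2$. This gives
\[
\E_{t-1}[Y_{t,l}^2-Y_{t-1,l}^2]\ge\sigma_{t,l}^2-4\chi_l\sigma_{t,l}-\negl\ge\tfrac12\sigma_{t,l}^2-8\chi_l^2-\negl.
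\]
Since $|Y_{t,l}|\le1$, summation yields $\E_t\sum_{i>t}\sigma_{i,l}^2\le19$ at every time, and hence at every stopping time. Each summand is at most $4$. Markov's inequality at the successive times when the sum crosses a multiple of $42$ gives $\PP(\sum_t\sigma_{t,l}^2\ge42j)\le2^{-j}$. With overwhelming probability, therefore,
\begin{equation}\label{eq:qv}
\sum_t\sigma_{t,l}^2\le L^2\qquad\text{for all }l.
\end{equation}

\emph{Drift.} Let $Z_t=\sum_lu[l]\Phi_{t,l}(G_t[l])$. On \eqref{eq:qv}, inequality \eqref{eq:c1} and Cauchy--Schwarz give
\[
\sum_t|\E_{t-1}Z_t|\le L\sqrt T\sum_l|u[l]|\chi_l+\negl\le L+\negl.
\]

\emph{Fluctuations.} Under $\E^0$, the summands of $Z_t$ are independent and centered. By Hoeffding's inequality and \eqref{eq:c2}, $|Z_t|\le L$ with overwhelming conditional probability. Clipping $Z_t$ at $\pm L$ thus changes its conditional mean negligibly. By \eqref{eq:c2}, its conditional second moment is at most $2\sum_lu[l]^2\sigma_{t,l}^2+\negl$. The centered clipped variables form a martingale difference sequence with increments at most $2L$, and with total conditional variance at most $3L^2$ on \eqref{eq:qv}. Freedman's inequality bounds their sum by $L^3/2$, outside an event of probability $O(e^{-cL^2})$.

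Finally, $|\sum_lu[l](Y_{0,l}-\E^0\psi_l)|\le L$ with overwhelming probability, because the seeds are independent. Since $Y_{T,l}=\psi_l$, adding these bounds proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:coord}}

Put $\bar m=2\kappa^{3/2}L^3/\sqrt d$. Let $\tau$ be the first $t\ge0$ with $\max\{|\la\hat w_t,v\ra|,\|\hat w_t\|_\infty\}>\bar m$. Modify the process by drawing $G_t\sim\mathcal N(0,N_tI_d)$ for $t>\tau$. This does not change the probability of $\{\tau\le T\}$.

Since $L^C\le B\le n\le d^{k-1}/L^C$, the quantity \eqref{eq:joint} satisfies
\begin{equation}\label{eq:chismall}
\chi\lesssim L^{k+2}\big(\sqrt B\,\bar m^{k-1}+B^{-(k-2)/2}\big)=o(1).
\end{equation}
Since $\sum_l(|v[l]|+\bar m^2)^2\lesssim1$, the quantities \eqref{eq:marginal} satisfy $T\sum_l\chi_l^2\le L^{O(1)}n/n_*\le1$. So the modified process meets the hypotheses of Lemma~\ref{lem:transfer}.

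Fix $t\le T$ and take $S_t$ from Definition~\ref{def:deloc}. The following hold with overwhelming probability.
\begin{itemize}
\item By Lemma~\ref{lem:change} applied to each coordinate, $\|w_t\|_\infty\le\kappa S_t$.
\item Let $\psi_l$ be $w_t[l]/(\kappa S_t)$ clipped to $[-1,1]$. By symmetry $\E^0\psi_l=0$. Lemma~\ref{lem:transfer} with $u=v$ gives $|\la w_t,v\ra|\le\kappa L^3S_t$.
\item Let $\psi_l=\ind\{|w_t[l]|\ge S_t\}$ and $u[l]=d^{-1/2}$. Lemma~\ref{lem:transfer} gives $\sum_l\psi_l\ge d/\kappa-L^3\sqrt d$, so $\|w_t\|_2\ge S_t\sqrt{d/(2\kappa)}$.
\end{itemize}
Together they imply $\tau\ne t$. A union bound over times and neurons proves the overlap bound, and \eqref{eq:err} gives the error bound.\qed

\subsubsection{Proof of Proposition~\ref{prop:deloc}}

Fix $t$ and one coordinate. Put $g_i=G_i/\sqrt B$, $\epsilon'=\epsilon\sqrt B$ and $\gamma=\beta_1/\sqrt{\beta_2}<1$. The number $\rho_u^2=B\hat V_u$ is a convex combination of $g_1^2,\dots,g_u^2$, in which $g_i^2$ has weight at least $(1-\beta_2)\beta_2^{u-i}$. Unrolling \eqref{eq:adam} gives deterministic $\alpha_0>0$ and $\alpha_u\ge0$ such that
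\[
w_t=\alpha_0w_0+\sum_{i\le t}b_i\sgn g_i,\qquad b_i=|g_i|\sum_{u=i}^t\frac{\alpha_u\beta_1^{u-i}}{\rho_u+\epsilon'}.
\]
Given $|w_0|$ and all $|g_i|$, this is a Rademacher sum with variance $\Sigma^2=\alpha_0^2w_0^2+\sum_ib_i^2$. In particular, it is symmetric. With overwhelming probability, $|w_0|\le\sigma_0L$ and all $|g_i|\le L$. On this event,
\[
\frac{\alpha_i|g_i|}{L(1+\epsilon')}\le b_i\lesssim\frac L{1+\epsilon'}\sum_{u=i}^t\gamma^{u-i}\alpha_u.
\]
Let $S^2=\alpha_0^2\sigma_0^2+(1+\epsilon')^{-2}\sum_{u\ge1}\alpha_u^2$. Young's convolution inequality gives $\Sigma\lesssim LS$, so $|w_t|\lesssim L^2S$ with overwhelming probability by Hoeffding's inequality. The Paley--Zygmund inequality for a weighted sum of Gaussian squares gives $\Sigma\gtrsim S/L$ with probability at least $c$. A second application, to the square of the Rademacher sum, gives $\PP(|w_t|\ge cS/L)\ge c$. Take $S_t=cS/L$.\qed

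\subsubsection{Proof of Theorem~\ref{thm:neuron}}

Take $\bar m=\max\{1/B,L/\sqrt d\}$ in (a) and $\bar m=\kappa/\sqrt d$ in (b). Let $\tau$ be the first time the absolute overlap exceeds $\bar m$, and switch to Gaussian gradients after $\tau$ as before. The bound \eqref{eq:chismall} holds again. In both cases $1/B\le\bar m\le L^{O(1)}\min\{B,d\}^{-1/2}$, so \eqref{eq:joint} gives
\[
T\chi^2\le L^{O(1)}\,n\,\bar m^2\min\{B,d\}^{-(k-2)}\le d\bar m^2L^{O(1)-C}.
\]
In (b) this is at most $1$. Lemma~\ref{lem:change}, averaged over $(N_t)$ by Jensen's inequality, proves the claim.

In (a), the trajectory under $\PP^0$ is independent of $v$. Concentration on the sphere gives $\E_v\PP^0(\tau\le T)\le2(T+1)e^{-d\bar m^2/2}$. By Lemma~\ref{lem:change} and Jensen's inequality,
\[
\E_v\PP(\tau\le T)\le\poly(d)\,e^{-(1/4-o(1))d\bar m^2}+\negl.
\]
This is negligible because $d\bar m^2\ge L^2$. A union bound over neurons finishes both parts.\qed

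\subsection{Proof of the Upper Bound}

Adam and the input law are equivariant under sign changes of coordinates. So assume $v[l]=s^{-1/2}$ on the support $\mathcal S$ of $v$. A Gaussian initialization satisfies
\begin{equation}\label{eq:init}
\la w_0,v\ra\ge\sigma_0,\qquad \sum_{l\in\mathcal S}w_0[l]^2\ge s\sigma_0^2/4,\qquad \|w_0\|_\infty\le\sigma_0L
\end{equation}
with probability at least $c$. Since $W\to\infty$, with probability $1-o(1)$ some neuron with $a=a_*$ satisfies \eqref{eq:init}. Fix the first such neuron. This choice is independent of the data.

Gradients depend only on the direction of $w$, so we may divide $w_t$ by $(1-\lambda\eta)^t\in[1/2,1]$. The update becomes
\[
w_t=w_{t-1}+c_tM_t/(\sqrt{V_t}+\epsilon_t),
\]
with deterministic $c_t\asymp\eta$ and $0\le\epsilon_t\lesssim\sqrt B$. With $\gamma=\beta_1/\sqrt{\beta_2}$, Cauchy--Schwarz gives $|M_t|\le\sqrt{V_t/(1-\gamma^2)}$. Each coordinate therefore moves by $O(\eta)$ per step.

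\subsubsection{Decomposition of the Trajectory}

Fix a coordinate $l$ and suppress its index. For a frozen weight vector $w$, let $\tilde G_{t+i}$ be independent sums of $N_{t+i}$ copies of $h[l]$. Put $R_j=\sum_{i=1}^j\beta_2^{j-i}\tilde G_{t+i}^2$ and
\[
Q_t(V;w)=\sum_{j=0}^{T-t}c_{t+j}\beta_1^j\,\E\frac1{\sqrt{\beta_2^jV+R_j}+\epsilon_{t+j}}.
\]
Define the drift and the remainder by
\[
X_t=\E_{t-1}[G_tQ_t(V_t;w_{t-1})],\qquad e_t=M_t\big(Q_t(V_t;w_t)-Q_t(V_t;w_{t-1})\big).
\]
Note that $|M_t|Q_t(V_t;w)\lesssim\eta$ for every $w$, so $|e_t|\lesssim\eta$.

\begin{lemma}\label{lem:decomp}
As vectors, $w_t=w_0+\sum_{i=1}^tX_i+\sum_{i=1}^{t-1}e_i+Z_t$. With probability $1-o(1)$, both $\|Z_t\|_\infty$ and $|\la Z_t,v\ra|$ are at most $\sigma_0/4$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $Y_t=M_tQ_t(V_t;w_{t-1})$. We have $\E_0Y_1=X_1$. The recursion
\[
Q_t(V;w)=\frac{c_t}{\sqrt V+\epsilon_t}+\beta_1\E\,Q_{t+1}(\beta_2V+\tilde G_{t+1}^2;w)
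\]
gives $\E_tY_{t+1}=X_{t+1}+Y_t+e_t-(w_t-w_{t-1})$ for $1\le t<T$. Summing yields the decomposition with
\[
Z_t=\sum_{i\le t}(Y_i-\E_{i-1}Y_i)+(w_t-w_{t-1}-Y_t).
\]
The last term is $O(\eta)$ in each coordinate and $O(\eta\sqrt s)=o(\sigma_0)$ along $v$, since $T\ge d$. As $\eta\sqrt T=\sigma_0/L^2$, Azuma's inequality gives the coordinate bounds.

For the bound along $v$, it suffices by Doob's inequality to show that $\la Y_t,v\ra$ has conditional variance $O(\eta^2)$. Given the past, $Y_t[l]=\Phi_l(G_t[l])$ with $|\Phi_l|\lesssim\eta$. At most three coordinates have $\Pi_{ll}>1/2$. They contribute $O(\eta)$, and we discard them. Given $\alpha=\Pi G_t$, the remaining coordinates are jointly Gaussian, with means $\alpha[l]$, variances at least $N_t/2$, and absolute correlations at most $2\sqrt{\Pi_{ll}\Pi_{l'l'}}$. Gebelein's inequality states that functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves. So the variance given $\alpha$ is at most a constant times
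\[
\eta^2\Big(1+\Big(\sum_l|v[l]|\sqrt{\Pi_{ll}}\Big)^2\Big)\le3\eta^2.
\]
The mean given $\alpha$ is $O(\eta/\sqrt{N_t})$-Lipschitz in $\alpha$, and $\E\|\alpha-\E\alpha\|^2\le2N_t$. Its variance is thus also $O(\eta^2)$.
\end{proof}

\subsubsection{Drift and Remainder}

Put $\theta_0=L/\sqrt B$. We say that coordinate $l$ has \emph{profile} $E$ and \emph{sign} $\varsigma\in\{\pm1\}$ at $w$ if
\[
\varsigma D_l(\theta)\asymp E(\theta)=A\theta(m+b\theta)^{k-2}\qquad\text{on }(0,\theta_0],
\]
where $A,b\ge0$ and $m>0$. Its \emph{speed} is $\nu=\min\{1,BE(B^{-1/2})\}$. Write $\mu=\E h[l]=D_l'(0)$. A profile satisfies
\begin{equation}\label{eq:scale}
\min\{r,r^{k-1}\}E(\theta)\le E(r\theta)\le\max\{r,r^{k-1}\}E(\theta),\qquad E(\theta)\gtrsim|\mu|\theta.
\end{equation}

\begin{lemma}\label{lem:drift}
Suppose the coordinate has sign $\varsigma$ and speed $\nu$ at $w_{t-1}$, and $V_{t-1}\lesssim L^2B(1+B\mu^2)$. Then, up to additive errors $\eta\cdot\negl$,
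\[
\eta\nu/L^{k-1}\lesssim\varsigma X_t\lesssim\eta\nu.
\]
\end{lemma}

\begin{proof}
By symmetry take $\varsigma=1$. Let $\xi$ be an independent standard Gaussian.

\emph{Step 1: a mixture of signs.} For $u,e\ge0$ put $\tau_{u,e}(g)=g/(\sqrt{u+g^2}+e)$. Then
\begin{equation}\label{eq:mixture}
X_t=\sum_jc_{t+j}\gamma^j\,\E\,\tau_{u_j,\epsilon'_j}(G_t),\qquad u_j=\beta_2V_{t-1}+\beta_2^{-j}R_j,\quad \epsilon'_j=\beta_2^{-j/2}\epsilon_{t+j}.
\end{equation}
Here the expectation is conditional on the past, and $u_j$ is independent of $G_t$. The derivative
\[
\tau_{u,e}'(g)=\Big(\frac u{\sqrt{u+g^2}}+e\Big)\frac1{(\sqrt{u+g^2}+e)^2}
\]
is a product of completely monotone functions of $g^2$. It integrates to $2$ unless $u=e=0$. By Bernstein's theorem, a completely monotone function is the Laplace transform of a positive measure. So $\tau'_{u,e}/2$ is a mixture of centered Gaussian densities. Hence $\tau_{u,e}(g)=\E\sgn(g+\sigma\xi)$ for a random $\sigma\ge0$ independent of $\xi$, with $\sigma=0$ if $u=e=0$.

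At $g=2(\sqrt u+e)>0$ we have $\PP(\sigma|\xi|\le g)=\tau_{u,e}(g)\ge2/3$. Since $\PP(|\xi|\le1/10)<1/6$, it follows that
\begin{equation}\label{eq:sigma}
\PP\big(\sigma\le20(\sqrt u+e)\big)\ge1/2.
\end{equation}

\emph{Step 2: one sign.} Fix $\sigma$, and put $N=N_t$, $\Lambda=B+\sigma^2$, $y=BE(\Lambda^{-1/2})$ and $J_\sigma=\E\sgn(G_t+\sigma\xi)$. We claim that $J_\sigma\asymp\min\{1,y\}$ up to a negligible additive error. Let $\varphi=e^{-\theta^2/2}+iD_l$. The sine integral for $\sgn$ and Lemma~\ref{lem:decay} give
\[
J_\sigma=\frac2\pi\int_0^{\theta_0}e^{-\sigma^2\theta^2/2}\im\varphi(\theta)^N\,\frac{d\theta}\theta\pm\negl.
\]
On this interval, Taylor's formula in the imaginary part of $\varphi$ gives
\[
\im\varphi^N=ND_le^{-(N-1)\theta^2/2}+O(B^2D_l^2e^{-cB\theta^2}).
\]
By \eqref{eq:scale}, the first term contributes $\asymp y$ and the second $O(y^2)$. This proves the claim when $y$ is below a small constant.

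Otherwise, $D_l(\theta)=\mu\theta+O(\theta^3)$ gives $B\mu\Lambda^{-1/2}\ge cy-O(B^{-1/2})\gtrsim1$. The density of $h[l]$ is at most $2\phi_1$, so its variance is $\asymp1$ and its third absolute moment is $O(1)$. By the Berry--Esseen theorem, $J_\sigma$ is within $O(B^{-1/2})$ of the mean sign of a Gaussian with mean $N\mu$ and variance $\asymp\Lambda$. Thus $1\ge J_\sigma\gtrsim1$.

\emph{Step 3: summation.} Steps 1 and 2 bound every expectation in \eqref{eq:mixture} between $-\negl$ and $O(\nu)+\negl$. This gives the upper bound. For the lower bound, keep the term $j=0$. By \eqref{eq:sigma}, with probability at least $1/2$ we have $\Lambda\lesssim L^2B(1+B\mu^2)$. If $B\mu^2\le1$, then \eqref{eq:scale} gives $y\gtrsim BE(B^{-1/2})/L^{k-1}$. If $B\mu^2>1$, it gives $y\gtrsim B|\mu|\Lambda^{-1/2}\gtrsim1/L$.
\end{proof}

\begin{lemma}\label{lem:rem}
Let $\delta=\|\hat w_t-\hat w_{t-1}\|_2$. The values of $\mu$ at $w_{t-1}$ and $w_t$ differ by $O(\delta)$. If the coordinate has speeds $\nu$ and $\nu'$ at these two points, then $|e_t|\lesssim\eta\sqrt B\,\delta(\nu+\nu')+\eta\cdot\negl$.
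\end{lemma}

\begin{proof}
The signs of $\la\hat w_{t-1},x\ra$ and $\la\hat w_t,x\ra$ differ with probability $O(\delta)$. This event depends only on the polar angle of $x$ in the plane of the two vectors, and $|x[l]|$ has bounded mean given that angle. So $\mu$ changes by $O(\delta)$ and $D_l(\theta)$ by $O(|\theta|\delta)$.

Let $\varphi_0,\varphi_1$ be the two characteristic functions of $h[l]$, and $\varphi_r=(1-r)\varphi_0+r\varphi_1$. All have real part $e^{-\theta^2/2}$ and satisfy Lemma~\ref{lem:decay}. For $0<\theta\le\theta_0$,
\[
|\partial_r\re\varphi_r^N|=N|\varphi_1-\varphi_0|\,|\im\varphi_r^{N-1}|\lesssim B\theta\delta\,\min\{1,B|\im\varphi_r|\}\,e^{-cB\theta^2}.
\]
For $\theta>\theta_0$, both powers are negligible. By \eqref{eq:scale},
\[
\Delta:=\sup_{\theta,\;N\in[B/4,B]}|\re\varphi_1^N-\re\varphi_0^N|\lesssim\sqrt B\,\delta(\nu+\nu')+\negl.
\]
By Bernstein's theorem, $1/(\sqrt x+\epsilon_{t+j})$ is a positive mixture of the functions $e^{-ux}$. The expectation $\E e^{-uR_j}$ is a product of $j$ factors in $[0,1]$, each a Gaussian average of some $\re\varphi^N$. It therefore changes by at most $j\Delta$. Hence
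\[
|e_t|\le|M_t|\sum_jc_{t+j}\beta_1^j\frac{j\Delta}{\sqrt{\beta_2^jV_t}}\lesssim\eta\Delta.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:adam}}

Work on the event of Lemma~\ref{lem:decomp}. Assume also that every $G_t[l]$ is within $L\sqrt B$ of its conditional mean, which holds with overwhelming probability because $h[l]$ is sub-Gaussian. Put $K=L^k$, $R=\min\{Bs,d\}\ge B$, $T_*=n_*/B$, $m_t=\la\hat w_t,v\ra$, and
\[
\nu_t=\min\Big\{1,\sqrt{B/s}\,m_t\big(m_t+(Bs)^{-1/2}\big)^{k-2}\Big\},\quad U_t=\eta\sum_{i<t}\nu_i,\quad P_t=\frac{\sigma_0}2+\frac{\sqrt s\,U_t}K.
\]
Let $\tau$ be the first time that $m_t\ge K^{-4}$. We prove by induction that for $t\le\min\{\tau,T\}$,
\begin{gather}
|w_t[l]-w_0[l]|\le KU_t+\sigma_0/3\quad(l\in\mathcal S),\qquad \la w_t,v\ra\ge P_t,\label{eq:on}\\
|w_t[l]|\le2\sigma_0L\quad(l\notin\mathcal S).\label{eq:off}
\end{gather}
These hold at $t=0$ by \eqref{eq:init}. Assume that they hold at all times $i<t$.

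\paragraph{Profiles.}
Fix $i<t$ and $l\in\mathcal S$. We have $|w_i[l]|\le2\sigma_0L+KU_i$ and $\|w_i\|_2\ge P_i$. We also have $\|w_i\|_2\ge\sigma_0\sqrt s/(12K^2)$. This follows from \eqref{eq:init} and the first part of \eqref{eq:on} if $KU_i\le\sigma_0/12$, and from the second part otherwise. Therefore
\[
\sqrt s\,|\hat w_i[l]|\le K^3,\qquad |\hat w_i[l]|/(\sqrt s\,m_i)\le K^3.
\]
For $\theta\le\theta_0$, Lemma~\ref{lem:D} now gives
\[
\frac{|D_l^-(\theta)|}{D_l^+(\theta)}\lesssim\sqrt s\,|\hat w_i[l]|\,m_i+\frac{\theta^2|\hat w_i[l]|}{\sqrt s\,m_i}\le K^3(K^{-4}+\theta_0^2)=o(1).
\]
So every $l\in\mathcal S$ has sign $+1$, profile $\theta s^{-1/2}m_i(m_i+\theta s^{-1/2})^{k-2}$ and speed $\nu_i$. For $l\notin\mathcal S$ we have $D_l^+=0$. Such a coordinate has profile $\theta|\hat w_i[l]|m_i^k$ and sign opposite to $w_i[l]$.

\paragraph{Slow variation.}
Since $\|w_i\|_2\ge\sigma_0/2$, each step changes $\hat w$ by $\delta\lesssim\eta\sqrt d/\sigma_0$. Using $T\ge T_*L^C$, $R\ge B$ and $k\ge4$,
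\[
\sqrt B\,\delta\lesssim L^{-C/2}BR^{-(k-2)/2}\le L^{-C/2}.
\]
By Lemma~\ref{lem:rem}, $\sqrt B\mu$ changes by at most $1$ per step. With $\mu$ evaluated at $w_i$, it follows that
\[
V_i\lesssim\sum_{j\ge0}\beta_2^j\big(L^2B+B^2\mu^2+B(j+1)^2\big)\lesssim L^2B(1+B\mu^2).
\]
Thus Lemma~\ref{lem:drift} applies to $X_1,\dots,X_t$, and Lemma~\ref{lem:rem} applies to $e_1,\dots,e_{t-1}$.

\paragraph{Closing the induction.}
For $l\in\mathcal S$, the sum of the drifts lies between $cU_t/L^{k-1}$ and $O(U_t)$. The sum of the remainders is $O(L^{-C/2}U_t)$. Both statements hold up to $\sigma_0\cdot\negl$. The total therefore lies in $[U_t/K,KU_t]$ up to the same error, and Lemma~\ref{lem:decomp} gives \eqref{eq:on}.

For $l\notin\mathcal S$, suppose $w_t[l]>0$; the other sign is symmetric. Let $t_0$ be the least index such that $w_i[l]>0$ for all $i\in[t_0,t]$. Then $w_{t_0}[l]\le\sigma_0L$, either by \eqref{eq:init} or because steps are $O(\eta)$. The drifts $X_{t_0+1},\dots,X_t$ are negative and dominate the remainders $e_{t_0+1},\dots,e_{t-1}$, up to $\sigma_0\cdot\negl$. The remainder $e_{t_0}$, if present, is $O(\eta)$. The noise contributes at most $\sigma_0/2$. This proves \eqref{eq:off}.

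\paragraph{Part (a).}
By \eqref{eq:on} and \eqref{eq:off}, $\|w_t\|_2\le2\sigma_0L\sqrt d+K^2P_t$. For $t<\tau$, the inequality $P_t\le K^{-4}\|w_t\|_2$ then forces
\[
K^2P_t\le\sigma_0\sqrt d,\qquad m_t\ge\frac{P_t}{3\sigma_0L\sqrt d}\ge\frac1{6L\sqrt d}.
\]
Hence $m_t+(Bs)^{-1/2}\gtrsim R^{-1/2}/L$. Since $\sqrt B\,R^{-(k-2)/2}=\sqrt{d/T_*}\le1$, we obtain
\begin{equation}\label{eq:growth}
P_{t+1}-P_t=\frac{\eta\sqrt s\,\nu_t}K\ge\frac{\eta\sqrt{d/T_*}}{K^2}\,m_t.
\end{equation}
So $P_{t+1}\ge(1+r)P_t$ with $r=\eta/(\sigma_0K^3\sqrt{T_*})\le1$. For large $C$, $rT\ge L^{C/2-2-3k}\ge L^3$. If $\tau>T$, then $P_T\ge\frac12\sigma_0e^{L^3/2}$, which contradicts $P_T\le\sigma_0\sqrt d$. Thus $\tau\le T$.

\paragraph{Part (b).}
Let $\mathcal S=\{1\}$. We show that the profiles above hold for all $m\in(0,1]$. For $m$ below a small constant $c_1$, this follows from Lemma~\ref{lem:D}, because $\hat w[1]=m$ gives $|D_1^-|/D_1^+\lesssim(m+\theta)^2$.

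Let $c_1\le m<1$ and $u=m^2/(2(1-m^2))$. Near $0$ we have $I(r)\sim(-r)^{k/2}f_k/(k/2)!$, so regularity gives $a_*I<0$ on $(0,\infty)$. Write $\mu_l=\E h[l]$. Conditioning on $x[1]$ and using Gaussian integration by parts, for $l\ne1$,
\[
\mu_l=\sqrt{2/\pi}\;\hat w[l]\,\frac{a_*I(u)}{\sqrt{1-m^2}}\asymp-\hat w[l].
\]
The last step uses regularity and $|I(u)|\le(1+2u)^{-1/2}$. For the first coordinate,
\begin{align*}
\mu_1=a_*\E[f(z)\,z\operatorname{erf}(\sqrt u\,z)]&=-\frac{a_*}{\sqrt\pi}\int_0^u\frac{I'(r)}{\sqrt r}\,dr\\
&=-\frac{a_*}{\sqrt\pi}\Big(\frac{I(u)}{\sqrt u}+\frac12\int_0^u\frac{I(r)}{r^{3/2}}\,dr\Big)\gtrsim1.
\end{align*}
Also $\mu_1\le1$ and $D_1(\theta)=\mu_1\theta+O(\theta^3)$.

For $l\ne1$, let $z'=\la\hat w,x\ra-\hat w[l]x[l]$. The pair $(x[1],z')$ is independent of $x[l]$, so
\[
\E\big[f(x[1])\sgn(z')\,(\sin(\theta x[l])-\theta x[l])\big]=0.
\]
The variance of $z'$ is at least $c_1^2$. Given $x[l]$, the signs of $z'$ and $\la\hat w,x\ra$ thus differ with probability $O(|\hat w[l]x[l]|)$. Hence $D_l(\theta)=\mu_l\theta+O(\theta^3|\hat w[l]|)$. This proves the profiles, and the case $m=1$ follows by continuity.

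The induction now runs up to time $T$ without stopping. By \eqref{eq:on} and \eqref{eq:off},
\[
m_t\ge\frac{P_t}{P_t+2\sigma_0L\sqrt d}\gtrsim\frac1{L\sqrt d},
\]
so \eqref{eq:growth} remains valid. As in part (a), $P_t$ grows geometrically until it exceeds $2\sigma_0L\sqrt d$, which happens before time $T/2$. From then on $m_t\ge1/2$, and \eqref{eq:growth} gives $P_T\ge\sigma_0L^3\sqrt d$. Therefore $m_T\ge1-2/L^2$. Since $g_m\to f$ in $L^2$ as $m\to1$, the test error tends to the Bayes error.\qed

\subsection{Proof of Corollary~\ref{cor:critical}}

\begin{lemma}\label{lem:link}
For every even $k\ge4$ there is a regular even link with information exponent $k$ that takes the values $\pm1$ almost everywhere.
\end{lemma}

\begin{proof}
We use the classical sign function of a best $L^1$ approximation. Let $p$ minimize $\E|p(z)|$ among monic polynomials of degree $k$. By convexity we may take $p$ even. Put $f=\sgn p$. The first-order condition says that $f$ is orthogonal to all polynomials of degree less than $k$. Consequently $f_k=\E|p(z)|>0$.

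If $p$ had fewer than $k$ sign changes, a polynomial of lower degree with the same signs would contradict this orthogonality. So $p(z)=\prod_{i=1}^{k/2}(z^2-t_i)$ with distinct $t_i>0$. Let $q$ be the polynomial of degree less than $k/2$ that interpolates $t\mapsto e^{-ut}$ at the $t_i$. By the interpolation remainder formula, $e^{-uz^2}-q(z^2)$ has the sign of $(-1)^{k/2}p(z)$. Hence
\[
I(u)=\E\big[f(z)(e^{-uz^2}-q(z^2))\big]\ne0\qquad\text{for all }u>0.
\]
Finally, $f$ is constant near $0$, so $\sqrt u\,I(u)\to f(0)/\sqrt2\ne0$.
\end{proof}

Take this link and $s=1$, so that the Bayes error is zero. If $B\le B_c/L^C$, then $B\le d$ and $n=dB_c^{k-2}\ge n_*L^C$, and Theorem~\ref{thm:adam}(b) applies. If $B\ge B_cL^C$, then $n\le n_*/L^C$, and Theorem~\ref{thm:coord} applies.\qed

\end{document}
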